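# One identity for the quadratic performance conditions of switched systems with constrained switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control loops that lose packets or miss deadlines can be modeled as linear systems that switch along a labeled graph. For quadratic supply rates with a positive semidefinite output block, Lang, Seidel, and Allgöwer showed that three families of linear matrix inequalities are equivalent and certify stability and dissipativity of such systems. We prove this theorem from one identity, which writes the quadratic form of the most general inequality as the dissipated energy, plus two squares, minus a third. Both nontrivial implications follow by making squares vanish, and one summation gives quadratic performance. We also derive the dual conditions for invertible supply matrices, the robust performance test, and the state-feedback conditions. For compact uncertainty sets, the robust test is necessary for the existence of uncertainty-independent quadratic certificates, provided that each edge has its own unrestricted multiplier. An example shows that one multiplier per label is not enough.

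## 1 INTRODUCTION

A controller that shares a network or a processor with other tasks cannot deliver every input on time. Often the failures obey a deterministic rule, such as at most one loss in any three consecutive steps. A labeled graph generates the loss patterns allowed by such a weakly hard real-time constraint, and the loop becomes a switched system whose modes follow the paths of that graph [7]. One then wants stability and performance guarantees along every path, also when the model is uncertain.

Lang, Seidel, and Allgöwer [6] obtain such guarantees through dissipativity in the sense of Willems [14]. Their main result, [6, Theorem 2], says that three families of linear matrix inequalities (LMIs) are equivalent and imply both dissipativity and a set of coupled Lyapunov inequalities. The first family is the dissipation inequality, the second is written in the inverse storage matrices, and the third contains slack variables. Their proof uses a Schur complement and a congruence for the first equivalence, and a kernel basis and another Schur complement for the second. To reach performance, they add a quoted stability criterion, a quoted theorem on exponential decay, and Young's convolution inequality.

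The slack variables go back to de Oliveira, Bernussou, and Geromel [2]. They were used for performance in [3] and for switched systems in [1], and were derived from Finsler's lemma in [4] and from the projection lemma in [9]. For time-invariant systems with general quadratic supply rates, the Schur complement computation is written out in [8]. The shortest earlier route known to us is that of [1, 3]. It links the first two families by a Schur complement and a congruence. It then shows that the slack matrix $G$ is invertible, inserts the bound $G^{\mathsf T}Y^{-1}G\succeq G+G^{\mathsf T}-Y$, and removes $G$ by a second congruence.

Two further tools enter the extensions in [6]. The dual conditions rest on the dualization lemma [11], for which an inertia argument is given in [12]. Necessity of the robust test rests on the full block S-procedure [10], which is closely related to quadratic separation [5] and extends the classical S-lemma [13].

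**Contribution.** We prove [6, Theorem 2] in full, together with its consequences for stability and performance (Theorem 1). The chain of matrix transformations is replaced by the single identity (6). No Schur complement, congruence, or elimination lemma is applied, and the invertibility of $G$ comes out of the same identity. Completion of squares is classical and underlies both the Schur complement and the bound above. The simplification is that it has to be done only once, after which every implication is a substitution.

A companion identity replaces the dualization lemma (Corollary 1). For completeness, we also prove the robust test and the synthesis conditions of [6, Theorems 4 and 5]. The converse of the robust test is proved for compact uncertainty sets and unrestricted, edge-dependent multipliers. It is false if it is read with one multiplier per label. Our proofs use only basic linear algebra and compactness.

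**Outline.** Section 2 fixes the system class. Subsection 3.1 proves the main theorem and its dual form, and Subsection 3.2 treats uncertainty. State feedback follows in Section 4, and the example in Section 5.

**Notation.** All matrices are real. For symmetric $P$ we write $\|v\|_P^2=v^{\mathsf T}Pv$, even if $P$ is indefinite, and $\|v\|$ is the Euclidean norm. The symbols $\succ$ and $\succeq$ refer to definiteness, $\operatorname{col}$ stacks blocks, and $\bullet$ marks a block determined by symmetry.

## 2 SYSTEM FORMULATION

We first recall the setting of [6].

**Definition 1 (Constraining graph).** A constraining graph has a finite node set $\mathcal V$ and a finite set $\mathcal E$ of edges $e=(i,j,l)$, leading from node $i$ to node $j$ and carrying the label $l$. Every node is the head of some edge and the tail of some edge. Labels that occur on no edge are discarded.

**Definition 2 (CSLS).** A constrained switched linear system (CSLS) assigns matrices $(A_l,B_l,C_l,D_l)$ to each label. A step along $(i,j,l)$ maps the state $x\in\mathbb R^n$ and the input $w$ to the next state and the output,
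$$x^+=A_lx+B_lw,\qquad z=C_lx+D_lw. \tag{1}$$
A trajectory consists of such steps along an infinite path with edges $(i(t),i(t+1),l(t))$, $t\ge0$. The dimensions of $w$ and $z$ may depend on the label.

The CSLS is *asymptotically stable* if, for $w=0$, the origin is Lyapunov stable uniformly over all paths and $x(t)\to0$ along each path. An *index* $P$ is a family of symmetric matrices $P_l$, with associated supply rates
$$s_l(w,z)=\|\operatorname{col}(w,z)\|^2_{P_l},\qquad P_l=\begin{pmatrix}Q_l&S_l\\S_l^{\mathsf T}&R_l\end{pmatrix}.$$
Along a trajectory we put $s(t)=s_{l(t)}(w(t),z(t))$. Given symmetric matrices $X_i$, $i\in\mathcal V$, the energy dissipated along $e=(i,j,l)$ is the quadratic form
$$d_e(x,w)=\|x\|^2_{X_i}-\|x^+\|^2_{X_j}-s_l(w,z), \tag{2}$$
with $x^+$ and $z$ as in (1).

**Definition 3 (Dissipativity).** The CSLS is dissipative with index $P$ if there are symmetric $X_i$ and $\epsilon>0$ such that $d_e(x,w)\ge\epsilon\|w\|^2$ for all $e$, $x$, and $w$.

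**Definition 4 (Quadratic performance).** The CSLS has quadratic performance with index $P$ if it is asymptotically stable and there is $\epsilon>0$ such that
$$\sum_{t=0}^\infty s(t)\le-\epsilon\sum_{t=0}^\infty\|w(t)\|^2$$
along every trajectory with $x(0)=0$ and square summable $w$.

## 3 ANALYSIS

We begin with systems whose matrices are known. The uncertain case is then reduced to this one.

### 3.1 Nominal CSLSs

Suppose that $R_l\succeq0$, and fix any factorization $R_l=U_l^{\mathsf T}\tilde R_l^{-1}U_l$ with $\tilde R_l\succ0$. For symmetric matrices $Y_i$ (called $\tilde X_i$ in [6]), a matrix $G\in\mathbb R^{n\times n}$, and an edge $e=(i,j,l)$, let
$$M_e(G)=\begin{pmatrix}
Y_j&A_lG&B_l&0\\
\bullet&G+G^{\mathsf T}-Y_i&-(C_lG)^{\mathsf T}S_l^{\mathsf T}&(C_lG)^{\mathsf T}U_l^{\mathsf T}\\
\bullet&\bullet&-Q_l-S_lD_l-D_l^{\mathsf T}S_l^{\mathsf T}&D_l^{\mathsf T}U_l^{\mathsf T}\\
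\bullet&\bullet&\bullet&\tilde R_l
\end{pmatrix}.$$
The three conditions below are those of [6, Theorem 2].

**Theorem 1.** *Let $R_l\succeq0$ for all labels. The following statements are equivalent.*

*(i) There are $X_i\succ0$ such that, for all $(i,j,l)\in\mathcal E$,*
$$(\bullet)^{\mathsf T}\begin{pmatrix}-X_i&0\\0&X_j\end{pmatrix}\begin{pmatrix}I&0\\A_l&B_l\end{pmatrix}+(\bullet)^{\mathsf T}P_l\begin{pmatrix}0&I\\C_l&D_l\end{pmatrix}\prec0, \tag{3}$$
*that is, every $d_e$ is positive definite.*

*(ii) There are symmetric $Y_i$ such that $M_e(Y_i)\succ0$ for all $e=(i,j,l)\in\mathcal E$.*

*(iii) There are symmetric $Y_i$ and matrices $G_i$ such that $M_e(G_i)\succ0$ for all $e=(i,j,l)\in\mathcal E$.*

*In each implication one may take $Y_i=X_i^{-1}$. If the statements hold, then*
$$A_l^{\mathsf T}X_jA_l-X_i\prec0\quad\text{for all }(i,j,l)\in\mathcal E, \tag{4}$$
*and the CSLS is dissipative and has quadratic performance with index $P$.*

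*Proof.* Fix an edge and drop the subscript $l$. Let $\zeta=\operatorname{col}(-a,\xi,w,-b)$, put $x=G\xi$, and define $x^+$ and $z$ by (1). Multiplying out gives
$$\begin{aligned}\zeta^{\mathsf T}M_e(G)\zeta={}&\big(2\xi^{\mathsf T}x-\|\xi\|^2_{Y_i}\big)-\big(2a^{\mathsf T}x^+-\|a\|^2_{Y_j}\big)\\&-\big(2b^{\mathsf T}Uz-\|b\|^2_{\tilde R}\big)-w^{\mathsf T}Qw-2w^{\mathsf T}Sz.\end{aligned} \tag{5}$$
Each bracket has the form $2u^{\mathsf T}y-\|u\|_Y^2$, which equals $\|y\|^2_{Y^{-1}}-\|y-Yu\|^2_{Y^{-1}}$ for $Y\succ0$. Hence, if $Y_k=X_k^{-1}\succ0$ for all nodes $k$,
$$\boxed{\;\zeta^{\mathsf T}M_e(G)\zeta=d_e(x,w)+\|x^+-Y_ja\|^2_{X_j}+\|Uz-\tilde Rb\|^2_{\tilde R^{-1}}-\|x-Y_i\xi\|^2_{X_i}.\;} \tag{6}$$

(i) ⇒ (ii). Take $Y_k=X_k^{-1}$ and $G=Y_i$. The last square in (6) vanishes, and the other three terms are nonnegative. They are all zero only if $(x,w)=0$, and then $\xi$, $a$, and $b$ are zero as well.

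(ii) ⇒ (iii). Take $G_i=Y_i$.

(iii) ⇒ (i). Every node $k$ is the head of an edge, so the first diagonal block gives $Y_k\succ0$. Put $X_k=Y_k^{-1}$. The choices $a=X_jx^+$ and $b=\tilde R^{-1}Uz$ make the first two squares in (6) vanish. Thus $d_e(G_i\xi,w)>0$ whenever $(\xi,w)\ne0$. For $w=0$ this shows that $G_i$ is injective, hence invertible. So $d_e$ is positive definite.

It remains to draw the conclusions from (i). As $\mathcal E$ is finite, there is $\epsilon>0$ with
$$d_e(x,w)\ge\epsilon\big(\|x\|^2+\|w\|^2\big)\quad\text{for all }e,x,w. \tag{7}$$
This gives dissipativity. For $w=0$ it gives (4), because $s_l(0,z)=\|z\|^2_{R_l}\ge0$. All assertions of [6, Theorem 2] are now proved.

For performance, sum (7) along a trajectory, as in [14], and discard the nonnegative final storage:
$$\sum_{t<h}\Big(s(t)+\epsilon\|x(t)\|^2+\epsilon\|w(t)\|^2\Big)\le\|x(0)\|^2_{X_{i(0)}}. \tag{8}$$
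Since $R_l\succeq0$, there is a constant $c\ge0$ such that, for all labels,
$$s_l(w,z)\ge w^{\mathsf T}Q_lw+2w^{\mathsf T}S_l(C_lx+D_lw)\ge-\tfrac\epsilon2\|x\|^2-c\|w\|^2.$$
Inserting this in (8) yields
$$\tfrac\epsilon2\sum_{t}\|x(t)\|^2\le\|x(0)\|^2_{X_{i(0)}}+c\sum_t\|w(t)\|^2.$$
For $w=0$ this proves asymptotic stability. For square summable $w$ it shows that $x$ and $z$ are square summable, so $\sum_t s(t)$ converges absolutely. Taking $x(0)=0$ and $h\to\infty$ in (8) gives the performance inequality. ∎

Theorem 1 does not depend on anything below. We next treat the dual conditions of [6, Corollary 1], which are affine in the inverse of the index. Suppose that each $P_l$ is invertible, and let $\tilde Q_l$ be the upper left block of $P_l^{-1}$. For vectors $a$ and $c$ of the sizes of $x$ and $z$, put
$$p=A_l^{\mathsf T}a+C_l^{\mathsf T}c,\qquad\eta=\operatorname{col}(-B_l^{\mathsf T}a-D_l^{\mathsf T}c,\;c).$$
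Let $N_e$ be the symmetric matrix of the form $(a,c)\mapsto\|a\|^2_{Y_j}+\|\eta\|^2_{P_l^{-1}}$, and define
$$d_e^*(a,c)=\|\operatorname{col}(a,c)\|^2_{N_e}-\|p\|^2_{Y_i},\qquad M_e^*(G)=\begin{pmatrix}G+G^{\mathsf T}-Y_i&\bullet\\\operatorname{col}(A_lG,C_lG)&N_e\end{pmatrix}.$$

**Corollary 1.** *Let every $P_l$ be invertible with $R_l\succeq0$. Then (i)–(iii) are equivalent to each of the following statements.*

*(iv) All $\tilde Q_l\preceq0$, and there are $Y_i\succ0$ for which every $d_e^*$ is positive definite.*

*(v) All $\tilde Q_l\preceq0$, and there are symmetric $Y_i$ with $M_e^*(Y_i)\succ0$ on all edges.*

*(vi) All $\tilde Q_l\preceq0$, and there are symmetric $Y_i$ and matrices $G_i$ with $M_e^*(G_i)\succ0$ on all edges.*

*Proof.* Drop $l$, let $Y_k=X_k^{-1}\succ0$, and write $y=\operatorname{col}(w,z)$. By (1), $\eta^{\mathsf T}y=p^{\mathsf T}x-a^{\mathsf T}x^+$. The cross terms therefore cancel in
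$$d_e^*(a,c)=d_e(x,w)+\|x^+-Y_ja\|^2_{X_j}+\|y-P^{-1}\eta\|^2_P-\|x-Y_ip\|^2_{X_i}. \tag{9}$$

(i) ⇒ (iv). Given $(a,c)$, take $x=Y_ip$ and let $w$ be the upper block of $P^{-1}\eta$. Then $y-P^{-1}\eta=\operatorname{col}(0,r)$ for some $r$, and
$$d_e^*=d_e+\|x^+-Y_ja\|^2_{X_j}+\|r\|_R^2\ge0.$$
Equality forces $(x,w)=0$, $a=0$, and $Rr=0$, whence $c=-Rr=0$.

To see that $\tilde Q\preceq0$, take any $q$ and put $x=0$, $w=\tilde Qq$. Then $y=P^{-1}\operatorname{col}(q,0)+\operatorname{col}(0,r)$ for some $r$. Hence $\|q\|^2_{\tilde Q}+\|r\|^2_R=\|y\|_P^2\le-d_e(0,w)\le0$.

(iv) ⇒ (i). Given $(x,w)$, take $a=X_jx^+$ and let $c$ be the lower block of $Py$. Then $Py-\eta=\operatorname{col}(r,0)$ for some $r$, and
$$d_e=d_e^*+\|x-Y_ip\|^2_{X_i}-\|r\|^2_{\tilde Q}\ge0.$$
Equality forces $(a,c)=0$, $x=0$, and $\tilde Qr=0$, whence $w=\tilde Qr=0$.

Finally, for any symmetric $Y_k$, the form of $M_e^*(G)$ at $\operatorname{col}(\xi,a,c)$ is
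$$d_e^*(a,c)+\|p\|^2_{Y_i}-\|\xi\|^2_{Y_i}+2(\xi+p)^{\mathsf T}G\xi.$$
For $G=Y_i$ it equals $d_e^*+\|\xi+p\|^2_{Y_i}$, so (iv) ⇒ (v) ⇒ (vi). For $\xi=-p$ it equals $d_e^*$. Moreover, the diagonal block $Y_j+B\tilde QB^{\mathsf T}\succ0$ in (vi) gives $Y_j\succ0$. Thus (vi) ⇒ (iv). ∎

### 3.2 Uncertain CSLSs

Now let each label carry a linear fractional representation
$$\begin{pmatrix}x^+\\z_u\\z\end{pmatrix}=\begin{pmatrix}A_l&B_l^u&B_l\\C_l^u&D_l^{uu}&D_l^{up}\\C_l&D_l^{pu}&D_l\end{pmatrix}v,\qquad v=\begin{pmatrix}x\\w_u\\w\end{pmatrix}, \tag{10}$$
closed by $w_u=\Delta_lz_u$, where $\Delta_l$ ranges over a nonempty set $\boldsymbol\Delta_l$ of matrices. The representation is *well-posed* if all matrices $I-D_l^{uu}\Delta_l$ are invertible. Each choice of the $\Delta_l$ then defines a CSLS.

Let $d_e(v)$ denote the right side of (2), evaluated with (10). Put
$$T_lv=\operatorname{col}(w_u,z_u),\qquad\Gamma_l=\{\operatorname{col}(\Delta q,q):\Delta\in\boldsymbol\Delta_l,\ q\text{ arbitrary}\}.$$
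Thus $v$ is a step of one of the closed loops exactly when $T_lv\in\Gamma_l$. A *multiplier* for $l$ is a symmetric matrix $\Pi$ with $\|y\|_\Pi^2\ge0$ on $\Gamma_l$.

**Theorem 2.** *Let $R_l\succeq0$ for all labels, and consider the following statements.*

*(a) There are $X_i\succ0$ and, for each edge $e=(i,j,l)$, a multiplier $\Pi_e$ for $l$ such that*
$$d_e(v)>\|T_lv\|^2_{\Pi_e}\quad\text{for all }v\neq0. \tag{11}$$

*(b) The representation is well-posed, and there are $X_i\succ0$, independent of the uncertainty, that certify (4) and dissipativity with index $P$ for every closed loop.*

*Then (a) implies (b), as well as quadratic performance of all closed loops with a common $\epsilon$. If all $\boldsymbol\Delta_l$ are compact, then (b) implies (a).*

Inequality (11) is the LMI of [6, Theorem 4]. The sufficient condition stated there is the case in which $\Pi_e$ depends only on $l$ and belongs to a prescribed class. Omitting $w$ and $z$ gives the robust stability test of [6, Theorem 3]. The penalty argument for the converse is the idea behind Finsler's lemma and the full block S-procedure [5, 10]. It is not new, and we write it out so that nothing has to be quoted.

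*Proof.* Assume (a). There is $\epsilon>0$ such that $d_e(v)\ge\epsilon\|v\|^2$ on every edge whenever $T_lv\in\Gamma_l$. Suppose $q=D_l^{uu}\Delta_lq$. Then $v=\operatorname{col}(0,\Delta_lq,0)$ satisfies $T_lv\in\Gamma_l$ and
$$d_e(v)=-\|x^+\|^2_{X_j}-\|z\|^2_{R_l}\le0.$$
So $v=0$, hence $q=0$, which proves well-posedness. Every closed loop now satisfies (7) with the same $X_i$ and $\epsilon$, and the conclusions follow from (7) as in Theorem 1.

Assume (b) and compactness. Then $\Gamma_l$ is a closed cone containing $0$, and $\mathcal K_l=\{v:\|v\|=1,\ T_lv\in\Gamma_l\}$ is compact.

We first arrange that $d_e>0$ on $\mathcal K_l$. Put $\lambda_e(v)=\|x\|^2_{X_i}-\|x^+\|^2_{X_j}$. By dissipativity, $d_e\ge0$ on $\mathcal K_l$, with equality only if $w=0$. In that case $x\ne0$ by well-posedness, so $\lambda_e>0$ by (4). Hence $d_e$ is bounded away from zero on the compact set $\mathcal K_l\cap\{\lambda_e\le0\}$. For a sufficiently small $\theta>0$, it follows that $d_e+\theta\lambda_e>0$ on $\mathcal K_l$ for all edges. Replacing every $X_i$ by $(1+\theta)X_i$ turns $d_e$ into this form.

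Fix an edge and drop $l$. For some integer $k\ge1$,
$$f_k(v,y):=d_e(v)-\tfrac1k\|v\|^2+k\|Tv-y\|^2>0\quad\text{for all }v\ne0,\ y\in\Gamma. \tag{12}$$
Otherwise, after scaling, there are unit vectors $v_k$ and $y_k\in\Gamma$ with $f_k(v_k,y_k)\le0$. Then $Tv_k-y_k\to0$ and $d_e(v_k)\le1/k$. A limit point of $(v_k)$ lies in $\mathcal K$ and has $d_e\le0$, a contradiction.

By (12), $f_k(v,0)=\|v\|_H^2$ for some $H\succ0$. Completing the square gives
$$\min_vf_k(v,y)=\|y\|^2_{\Pi_e},\qquad\Pi_e=kI-k^2TH^{-1}T^{\mathsf T}.$$
This minimum is nonnegative on $\Gamma$ by (12), so $\Pi_e$ is a multiplier. Moreover,
$$\|Tv\|^2_{\Pi_e}\le f_k(v,Tv)=d_e(v)-\tfrac1k\|v\|^2,$$
which gives (11). ∎

## 4 SYNTHESIS

We now add a control input to (1),
$$x^+=A_lx+B_lw+E_lu,\qquad z=C_lx+D_lw+F_lu,$$
and apply $u=K_ix$ at node $i$. We use the customary change of variables, as in [2, 6]. Let $M_e(G,Z)$ and $M_e^*(G,Z)$ arise from $M_e(G)$ and $M_e^*(G)$ by replacing $A_lG$ with $A_lG+E_lZ$ and $C_lG$ with $C_lG+F_lZ$.

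**Theorem 3.** *Let $R_l\succeq0$ for all labels. The following statements are equivalent.*

*(i) There are gains $K_i$ for which the closed loop satisfies Theorem 1(i).*

*(ii) There are symmetric $Y_i$ and matrices $Z_i$ with $M_e(Y_i,Z_i)\succ0$ on all edges.*

*(iii) There are symmetric $Y_i$ and matrices $G_i,Z_i$ with $M_e(G_i,Z_i)\succ0$ on all edges.*

*With $K_i=Z_iY_i^{-1}$ in (ii), or $K_i=Z_iG_i^{-1}$ in (iii), the closed loop has all the properties in Theorem 1. If every $P_l$ is invertible, the same holds with $M_e^*$ in place of $M_e$ and with the conditions $\tilde Q_l\preceq0$ added to (ii) and (iii).*

*Proof.* The proofs in Section 3 never use that edges with equal labels have equal matrices, so they apply to the closed loop. In (iii), the diagonal blocks give $G_i+G_i^{\mathsf T}\succ Y_i\succ0$ at every node. In the dual case this uses $\tilde Q_l\preceq0$. Hence $G_i$ is invertible, and $Z_i=K_iG_i$ is a reversible change of variables. It turns (iii) into Theorem 1(iii), or Corollary 1(vi), for the closed loop. Statement (ii) is the case $G_i=Y_i$. ∎

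Inequality (11) is condition (3) for the system with input $\operatorname{col}(w_u,w)$, output $\operatorname{col}(z_u,z)$, and supply rate $s_l(w,z)+\|\operatorname{col}(w_u,z_u)\|^2_{\Pi_e}$. If $0\in\boldsymbol\Delta_l$, the output block of this supply rate is positive semidefinite. For given multipliers, Theorems 2 and 3 then yield robust controllers.

## 5 EXAMPLE

The multipliers in [6, Theorems 3 and 4] are indexed by labels, whereas the necessity argument sketched there treats one edge at a time. We show that this difference matters.

Take a scalar state and the cycle with edges $(1,2,1)$, $(2,3,1)$, $(3,1,2)$. Let
$$\text{label 1:}\ \ x^+=\tfrac12w_u,\ \ z_u=x;\qquad\text{label 2:}\ \ x^+=2x,\ \ z_u=0.$$
For both labels, let $\boldsymbol\Delta_l=[-1,1]$, $z=0$, and $s_l(w,z)=z^2-w^2$. Statement (b) of Theorem 2 holds with $(X_1,X_2,X_3)=(1,2,5)$, because $X_2/4<X_1$, $X_3/4<X_2$, and $4X_1<X_3$.

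Suppose that (11) holds for some $X_1,X_2,X_3$, with the same multiplier $\left(\begin{smallmatrix}\alpha&\beta\\\beta&\gamma\end{smallmatrix}\right)$ on both edges labeled 1. Adding the multiplier conditions for $\Delta=\pm1$ gives $\alpha+\gamma\ge0$. Evaluate (11) at $v=\operatorname{col}(1,0,0)$ on the first and third edges, and at $v=\operatorname{col}(0,1,0)$ on the second. In the order of the edges, this gives
$$\gamma<X_1,\qquad\alpha<-X_3/4,\qquad4X_1<X_3.$$
Thus $\alpha+\gamma<X_1-X_3/4<0$, a contradiction. No choice of storage matrices allows one multiplier per label.

## 6 CONCLUSION

For indices with $R_l\succeq0$, the three LMI conditions of [6, Theorem 2] differ only by the three squares in (6). This proves their equivalence, and summing the strict dissipation inequality proves stability and quadratic performance. The dual, robust, and state-feedback conditions follow by equally elementary arguments. For compact uncertainty sets, unrestricted edge-dependent multipliers lose nothing relative to uncertainty-independent quadratic certificates, whereas label-dependent multipliers can. Since (11) is linear in each $\Pi_e$, edge dependence adds variables but preserves convexity of the analysis problem.
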